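\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\power}{\mathcal P}
\newcommand{\lang}{\mathcal L}
\newcommand{\cp}{\boldsymbol{R}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\IS}{\boldsymbol{IS}}
\newcommand{\byz}{\boldsymbol{Byz}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\dec}{\mathsf{dec}}

\title{Which Communication Patterns Are Action Models?}
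\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some communication patterns are not update equivalent to any finite action model. Which ones? Casta\~neda, van Ditmarsch, Rosenblueth, and Vel\'azquez gave two examples in 2023. We give the complete answer, for two or more agents that each have at least one local variable. It covers all communication patterns, all finite sequences of them, and all finite reading models of Baltag and Smets. With finitely many variables, an equivalent action model exists if and only if, in each connected component of the update, either no agent hears from another, or the agents can list those they have heard from as initial segments of an agreed order. With infinitely many variables only the first alternative remains. The impossibility holds already on finite epistemic models, and whatever the preconditions are. We also bound the cost in the orderable case, in terms of a parameter $h$ called the height. If every agent has finitely many and at least two variables, the least modal depth of the preconditions is exactly $h$, and the least number of actions lies between two towers of $h+1$ exponentials. In particular, a single communication graph can be equivalent to action models that are all of non-elementary size in the number of agents.
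\end{abstract}

\section{Introduction}

An action model \cite{bms} says what is communicated. A communication pattern \cite{vcr,cpl} only says who may hear from whom, on the understanding that senders pass on all they know. Resolution of distributed knowledge \cite{aw} and reading events \cite{bs} are updates of the second kind as well. Adding action models or communication patterns to the logic of distributed knowledge does not increase its expressivity. To tell the two apart one has to compare the model transformations that they define, that is, their \emph{update expressivity} \cite{ers,aus}.

Casta\~neda, van Ditmarsch, Rosenblueth, and Vel\'azquez \cite{source} proved that the two mechanisms are incomparable in this sense. The harder half of their theorem is that no action model is update equivalent to the immediate snapshot pattern for two agents. For infinitely many variables they gave a second example, the Byzantine generals pattern. Baltag and Smets had remarked that sharing a natural number calls for infinitely many actions \cite[footnote 6]{bs}. These results show that the two classes of updates differ, but not where they overlap.

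We determine the overlap. Assume that there are $n\geq2$ agents, each with at least one local variable. Call a connected component of a pattern \emph{silent} if in it no agent hears from another. Call it \emph{orderable} if each of its executions can be given a linear order of the agents, such that everyone hears from an initial segment and knows how that segment is ordered. Our results are as follows.
\begin{itemize}
\item With finitely many variables, a pattern is update equivalent to a finite action model iff each component is silent or orderable. With infinitely many variables, this is so iff each component is silent. The same criterion applies to finite sequences of patterns and to finite reading models (Th.~\ref{th.main}).
\item If a component is neither silent nor orderable, there are arbitrarily large finite epistemic models, with $m$ worlds, on which simulating it takes $\Omega(m/\log^4m)$ actions. This holds even if the action model is designed for that one model (Prop.~\ref{prop.arch}).
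\item An orderable component has a \emph{height} $h\leq n-1$. If each agent has finitely many and at least two variables, preconditions of modal depth $h$ are necessary and sufficient, and the number of actions needed is bounded above and below by towers of $h+1$ exponentials (Th.~\ref{th.cost}).
\end{itemize}
Both examples of \cite{source} are instances of the first result. For the Byzantine generals, one variable per agent now suffices.

Our action models extend the induced action models of \cite{source}, which have boolean preconditions and are correct on interpreted systems. We replace their valuations by nested sets of valuations. That nested indistinguishability relations can be tracked by iterated power sets is a familiar idea from games with hierarchical information \cite{pr}. Hierarchies that change during a play are studied in \cite{bmb}, and fixed hierarchies have been used in dynamic epistemic logic \cite{sadzik,mps}. Orderability is weaker than having a fixed hierarchy and stronger than having some hierarchy in each execution (Ex.~\ref{ex.order}). The impossibility proof of \cite{source} bounds the modal depth of preconditions and then finds shortcuts in a long alternating chain of worlds. We also use such chains, but we count equivalence classes, in the manner of a fooling set argument. A related question, the reproduction of a full-information protocol complex over a given input complex with bounded memory, is studied in \cite{tk}.

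Sect.~\ref{sect.prelim} fixes the structures and the notion of equivalence. Sect.~\ref{sect.pos} introduces orderability and constructs the action models. Sect.~\ref{sect.neg} proves the converse and applies the resulting characterization to known patterns. Sect.~\ref{sect.cost} contains the lower bounds for the orderable case.

\section{Communication patterns, reading models, and action models}\label{sect.prelim}

\subsection{Language}

Throughout, $A$ is a finite set of $n\geq2$ agents and $P$ is a countable set of variables, partitioned into \emph{nonempty} sets $P_a$ of local variables, one for each $a\in A$. The language $\lang^-$ is given by
\[ \phi := p \mid \neg\phi \mid \phi\wedge\phi \mid D_B\phi \qquad (p\in P,\ \emptyset\neq B\subseteq A). \]
We write $\widehat D_B$ for $\neg D_B\neg$. The \emph{modal depth} of a formula is its greatest number of nested modalities. For finite $P$ and $Q\subseteq P$, the formula $\delta_Q$ is the conjunction of literals saying that exactly the variables in $Q$ are true. We put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

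\subsection{Structures}

\begin{definition}[Epistemic model]
An \emph{epistemic model} $M=(W,\sim,L)$ has a set of worlds $W$, an equivalence relation $\sim_a$ on $W$ for each agent, and a valuation $L:W\to\power(P)$. It must be \emph{local}: $w\sim_av$ implies $L(w)\cap P_a=L(v)\cap P_a$. We let ${\sim_B}=\bigcap_{a\in B}{\sim_a}$, with classes $[w]_B$. A class of $\sim_a$ is an \emph{$a$-cell}, and a \emph{cell} is an $a$-cell for some $a$.
\end{definition}

As usual, $p$ is true at $w$ iff $p\in L(w)$, and $D_B\phi$ is true at $w$ iff $\phi$ is true throughout $[w]_B$.

\begin{definition}[Action model]
An \emph{action model} $\U$ has a finite set of actions, an equivalence relation $\sim_a$ on it for each agent, and a precondition $\pre(g)\in\lang^-$ for each action $g$. We write $|\U|$ for the number of actions and $md(\U)$ for the greatest modal depth of a precondition. The worlds of $M\otimes\U$ are the pairs $(w,g)$ such that $\pre(g)$ is true at $w$. The valuation of $(w,g)$ is $L(w)$, and $(w,g)\sim_a(v,g')$ iff $w\sim_av$ and $g\sim_ag'$.
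\end{definition}

Communication patterns are not closed under composition \cite{source}. To treat one round and several rounds together we use the reading event models of Baltag and Smets \cite[Sect.~6]{bs}.

\begin{definition}[Reading model, communication pattern]
A \emph{reading model} $\E=(E,\approx,r)$ has a finite nonempty set $E$ of events, an equivalence relation $\approx_a$ on $E$ for each agent, and sets $r_a(e)\subseteq A$ such that $a\in r_a(e)$ and such that $e\approx_af$ implies $r_a(e)=r_a(f)$. The model $M\odot\E$ has domain $W\times E$. The valuation of $(w,e)$ is $L(w)$, and
\[ (w,e)\sim_a(v,f) \quad\text{iff}\quad e\approx_af \text{ and } w\sim_{r_a(e)}v. \]
A \emph{communication graph} is a reflexive relation $R$ on $A$, and $Ra=\{b\mid(b,a)\in R\}$. A \emph{communication pattern} is a nonempty set $\cp$ of communication graphs. We identify it with the reading model with events $\cp$, where $r_a(R)=Ra$, and $R\approx_aR'$ iff $Ra=R'a$.
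\end{definition}

The set $r_a(e)$ consists of the agents that $a$ hears from in $e$. For a pattern, $M\odot\cp$ is the update of \cite{source}. We write $I$ for the identity graph, $U$ for $A\times A$, and $R^{ab}$ for $I\cup\{(a,b)\}$. For two agents, the Byzantine generals pattern is $\byz=\{I,R^{ab}\}$ and the immediate snapshot is $\IS=\{R^{ab},U,R^{ba}\}$.

Let ${\approx_B}=\bigcap_{a\in B}{\approx_a}$ and $r_B(e)=\bigcup_{a\in B}r_a(e)$. The \emph{composite} of $\E$ and $\E'=(E',\approx',r')$ has events $E\times E'$. In $(e,e')$ agent $a$ hears from $r_B(e)$, where $B=r'_a(e')$, and $a$ cannot distinguish $(e,e')$ from $(f,f')$ iff $e'\approx'_af'$ and $e\approx_Bf$. Unfolding the definitions shows that updating $M$ with the composite gives $(M\odot\E)\odot\E'$, up to rebracketing. So every finite sequence of patterns is a reading model. We write $\cp^k$ for $k$ rounds of $\cp$.

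The \emph{components} of $\E$ are its restrictions to the classes of the equivalence relation generated by all $\approx_a$, and $\E$ is \emph{connected} if it has one component. The model $M\odot\E$ is the disjoint union of the updates of $M$ with the components.

\subsection{Update equivalence}

\begin{definition}[Bisimulation]
A \emph{(collective) bisimulation} between two models is a relation $Z$ such that, whenever $wZw'$, the following hold for all nonempty $B\subseteq A$. \textbf{Atoms}: $w$ and $w'$ have the same valuation. \textbf{Forth}: each $v\in[w]_B$ has a $v'\in[w']_B$ with $vZv'$. \textbf{Back}: each $v'\in[w']_B$ has a $v\in[w]_B$ with $vZv'$. Worlds related by such a $Z$ are \emph{bisimilar}. If we only require forth and back for singletons $B$, they are \emph{individually bisimilar}.
\end{definition}

\begin{definition}[Representable]
Let $T$ be a nonempty set of events of $\E$ and $T'$ a set of actions of $\U$. Then $(\E,T)$ and $(\U,T')$ are \emph{update equivalent} if, for every model $M$ and world $w$, each world $(w,e)$ of $M\odot\E$ with $e\in T$ is bisimilar to a world $(w,g)$ of $M\otimes\U$ with $g\in T'$, and conversely. If there is such a $(\U,T')$, we call $(\E,T)$ \emph{representable}. When $T$ is omitted, it is $E$.
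\end{definition}

This is the notion of \cite{source}, spelled out for multi-pointed updates.

\section{Induced action models for orderable updates}\label{sect.pos}

We first isolate a combinatorial property of reading models, and then use it to build action models.

\begin{definition}[View, arch, level]
A \emph{view} of $\E$ is a pair $x=(a,K)$, where $K$ is a class of $\approx_a$. Its \emph{owner} is $a$, its \emph{events} are the members of $K$, and its \emph{label} $\lambda(x)$ is $r_a(e)$ for any $e\in K$. It is \emph{silent} if $\lambda(x)=\{a\}$. A reading model is \emph{silent} if all its views are.

A \emph{walk} is a sequence $x_0,\dots,x_k$ of views in which consecutive views share an event. It is an \emph{arch} if $\lambda(x_0)$ and $\lambda(x_k)$ are incomparable under inclusion and $\lambda(x_l)\supseteq\lambda(x_0)\cup\lambda(x_k)$ for $0<l<k$. The case $k=1$ is allowed.

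A set $S\subseteq A$ is a \emph{level} of the event $e$ if some walk starts in a view with event $e$, has only labels that include $S$, and ends in a view with label $S$. The set of levels of $e$ is $F_e$.
\end{definition}

Distinct views that share an event have distinct owners. In a connected reading model any two views are joined by a walk. Levels have the following two properties.
\begin{itemize}
\item[(F1)] $r_a(e)\in F_e$ for all $a$. Hence, if $F_e$ is a chain under inclusion, its largest member is $A$.
\item[(F2)] If $e\approx_af$, then $F_e$ and $F_f$ have the same members included in $r_a(e)$.
\end{itemize}
For (F1), take a walk consisting of one view, and recall that $a\in r_a(e)$. For (F2), put the view of $a$ that contains $e$ and $f$ in front of a witnessing walk.

\begin{lemma}\label{lem.order}
For a reading model $\E$ the following are equivalent.
\begin{enumerate}
\item There is no arch.
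\item Every $F_e$ is a chain under inclusion.
\item There are linear orders $<_e$ on $A$, for $e\in E$, such that each $r_a(e)$ is an initial segment of $<_e$, and such that $<_e$ and $<_f$ coincide on $r_a(e)$ whenever $e\approx_af$.
\end{enumerate}
\end{lemma}

\begin{proof}
$1\Rightarrow2$. We claim that every walk has a least label. Otherwise, take a shortest walk $x_0,\dots,x_k$ without one. Let $S$ be the least label of $x_0,\dots,x_{k-1}$ and $S'$ that of $x_1,\dots,x_k$. These are incomparable, as otherwise the smaller would be least in the whole walk. So $S$ is not a label of $x_1,\dots,x_k$, whence $S=\lambda(x_0)$, and likewise $S'=\lambda(x_k)$. The other labels include both, so we have an arch. This proves the claim.

Now let $S,S'\in F_e$. Reverse a walk witnessing $S$ and append one witnessing $S'$. The least label of the result is included in both $S$ and $S'$, and it includes one of them. So they are comparable.

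$2\Rightarrow3$. Let $<_e$ order the agents by the least member of $F_e$ to which they belong, breaking ties by a fixed order on $A$. The two requirements follow from (F1) and (F2).

$3\Rightarrow1$. Suppose that $x_0,\dots,x_k$ is an arch. Take $s\in\lambda(x_0)\setminus\lambda(x_k)$ and $t\in\lambda(x_k)\setminus\lambda(x_0)$, and let $e_l$ be an event shared by $x_{l-1}$ and $x_l$. Then $s<_{e_1}t$ and $t<_{e_k}s$. But for $0<l<k$ both $e_l$ and $e_{l+1}$ are events of $x_l$, whose label contains $s$ and $t$, so they order $s$ and $t$ alike. This is a contradiction.
\end{proof}

\begin{definition}[Orderable, height]
A reading model is \emph{orderable} if it satisfies the conditions of Lemma~\ref{lem.order}. Its \emph{height} is then $\max_{e\in E}|F_e|-1$.
\end{definition}

The height is at most $n-1$. There are at most $n|E|$ views, and the levels are found by one graph search for each label. So orderability and height can be computed in time polynomial in $n$ and $|E|$.

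\begin{example}\label{ex.order}
In each graph of $\IS$ the two in-neighbourhoods are comparable. Still, $\IS$ is not orderable. The views $(a,\{R^{ab}\})$, $(b,\{R^{ab},U\})$, $(a,\{U,R^{ba}\})$, $(b,\{R^{ba}\})$ have labels $\{a\}$, $\{a,b\}$, $\{a,b\}$, $\{b\}$, and thus form an arch.

For $A=\{a,b,c\}$, let $R$ and $R'$ be the reflexive linear orders $a\leq b\leq c$ and $a\leq c\leq b$. The pattern $\{R,R'\}$ is connected, since $R\approx_aR'$. These two orders show that it is orderable, although the labels $\{a,b\}$ and $\{a,c\}$ are incomparable. Its height is $2$.
\end{example}

For the rest of this section, let $P$ be finite and let $\E$ be orderable of height $h$. A \emph{segment} is a nonempty initial segment $\alpha$ of one of the chains $F_e$, and $\hat\alpha$ is its largest member. A \emph{child} of $\alpha$ is a segment obtained from $\alpha$ by adding one larger set. By recursion from longer to shorter segments we define a finite set $\Theta_\alpha$ of \emph{types}, and the type $\tau_\alpha(w)\in\Theta_\alpha$ of a world $w$ in any model. If $\hat\alpha=A$, then $\Theta_\alpha=\power(P)$ and $\tau_\alpha(w)=L(w)$. Otherwise, let $G_\alpha$ be the set of pairs $(\beta,\eta)$ with $\beta$ a child of $\alpha$ and $\eta\in\Theta_\beta$, and put
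\[ \Theta_\alpha=\power(G_\alpha),\qquad \tau_\alpha(w)=\{(\beta,\tau_\beta(v))\mid \beta\text{ a child of }\alpha,\ v\sim_{\hat\alpha}w\}. \]
Having type $\theta\in\Theta_\alpha$ is expressed by a formula $\chi_{\alpha,\theta}$. It is $\delta_\theta$ in the first case, and in the second case it is
\[ \bigwedge_{(\beta,\eta)\in\theta}\widehat D_{\hat\alpha}\chi_{\beta,\eta}\ \wedge\bigwedge_{(\beta,\eta)\in G_\alpha\setminus\theta}\neg\widehat D_{\hat\alpha}\chi_{\beta,\eta}. \]
Its modal depth is at most $h+1-|\alpha|$, and so at most $h$.

For $S\in F_e$, let $e|S$ be the segment $\{S'\in F_e\mid S'\subseteq S\}$. An \emph{$e$-profile} is a function $\rho$ on $F_e$ with $\rho(S)\in\Theta_{e|S}$. The $e$-profile $\rho_e(w)$ of a world $w$ maps $S$ to $\tau_{e|S}(w)$. Two profiles \emph{agree up to $S$} if their restrictions to the levels included in $S$ are the same function. The type $\tau_\alpha$ is constant on each class of $\sim_{\hat\alpha}$, where for $\hat\alpha=A$ we use locality. Therefore
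\begin{equation}\label{eq.inv}
w\sim_Sv \quad\text{implies that}\quad \rho_e(w)\text{ and }\rho_e(v)\text{ agree up to }S.
\end{equation}
The next lemma is a partial converse.

\begin{lemma}\label{lem.lift}
Let $S\in F_f$. If $\rho_f(u)$ and $\rho_f(v)$ agree up to $S$, then there is a $u'\sim_Su$ with $\rho_f(u')=\rho_f(v)$.
\end{lemma}

\begin{proof}
We use downward induction on $S$. For $S=A$ take $u'=u$. Otherwise let $S^+$ be the next member of $F_f$, and let $\beta=f|S^+$. The pair $(\beta,\tau_\beta(v))$ belongs to $\tau_{f|S}(v)=\tau_{f|S}(u)$. So there is a $u_1\sim_Su$ with $\tau_\beta(u_1)=\tau_\beta(v)$. With \eqref{eq.inv} it follows that $\rho_f(u_1)$ and $\rho_f(v)$ agree up to $S^+$. Induction gives a $u'\sim_{S^+}u_1$ with $\rho_f(u')=\rho_f(v)$, and then $u'\sim_Su$.
\end{proof}

\begin{definition}[Action model induced by an orderable reading model]
The actions of $\U^*(\E)$ are the pairs $(e,\rho)$, where $e\in E$ and $\rho$ is an $e$-profile. The precondition of $(e,\rho)$ is $\bigwedge_{S\in F_e}\chi_{e|S,\rho(S)}$. We let $(e,\rho)\sim_a(f,\rho')$ iff $e\approx_af$ and $\rho,\rho'$ agree up to $r_a(e)$.
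\end{definition}

These are equivalence relations, since $r_a$ is constant on each class of $\approx_a$.

\begin{proposition}\label{prop.pos}
Let $P$ be finite and let $\E$ be orderable of height $h$. Every $(\E,T)$ is update equivalent to $(\U^*(\E),\{(e,\rho)\mid e\in T\})$. Moreover, $md(\U^*(\E))\leq h$ and $|\U^*(\E)|\leq|E|\cdot\exp_{h+1}(5|P|)$.
\end{proposition}

\begin{proof}
Fix $M$. For each $w$ and $e$, the only action $(e,\rho)$ executable at $w$ is $(e,\rho_e(w))$. So we may regard $W\times E$ as the domain of both $M\odot\E$ and $M\otimes\U^*(\E)$. Call their relations $\sim^\odot$ and $\sim^\otimes$. Given $B$ and $e$, let $S=r_B(e)$. As $F_e$ is a chain, $S=r_a(e)$ for some $a\in B$. So if $e\approx_Bf$, then $F_e$ and $F_f$ both contain $S$ and coincide below it, by (F1) and (F2). We have
\[\begin{array}{lcl}
(w,e)\sim^\odot_B(v,f) & \text{iff} & e\approx_Bf \text{ and } w\sim_Sv,\\
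(w,e)\sim^\otimes_B(v,f) & \text{iff} & e\approx_Bf,\ w\sim_Bv,\text{ and }\rho_e(w),\rho_f(v)\text{ agree up to }S.
\end{array}\]
From $B\subseteq S$ and \eqref{eq.inv} we get ${\sim^\odot_B}\subseteq{\sim^\otimes_B}$. We also have:
\begin{itemize}
\item[$(*)$] If $\rho_e(w)=\rho_e(u)$ and $(w,e)\sim^\otimes_B(v,f)$, then there is a $u'$ with $(u,e)\sim^\odot_B(u',f)$ and $\rho_f(u')=\rho_f(v)$.
\end{itemize}
Indeed, $\rho_f(u)$, $\rho_e(u)$, $\rho_e(w)$, and $\rho_f(v)$ all agree up to $S$, so that Lemma~\ref{lem.lift} applies.

Let $Z$ relate $(w,e)$ in $M\odot\E$ to $(u,e)$ in $M\otimes\U^*(\E)$ iff $\rho_e(w)=\rho_e(u)$.

\textbf{Atoms}: the value of $\rho_e(w)$ at $A$ is $L(w)$.

\textbf{Forth}: a $\sim^\odot_B$-step from $(w,e)$ is also a $\sim^\otimes_B$-step. By $(*)$ it is matched by a $\sim^\odot_B$-step from $(u,e)$, which is again a $\sim^\otimes_B$-step.

\textbf{Back}: this is $(*)$ with $w$ and $u$ interchanged.

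So $Z$ is a bisimulation. As it includes the identity, the two updates are equivalent.

The bound on the depth was noted above. For the size, let $\nu_0=2^{|P|}$ and $\nu_{j+1}=2^{2^n\nu_j}$. A segment has at most $2^n$ children, so $|\Theta_\alpha|\leq\nu_{h+1-|\alpha|}$. As $\nu_j^2\leq\nu_{j+1}$, each event has at most $\nu_0\cdots\nu_h\leq\nu_h^2$ profiles. The numbers $z_j=2^n\nu_j+n+1$ satisfy $z_0\leq2^{|P|+n+1}$ and $z_{j+1}\leq2^{z_j}$. Hence $\nu_h\leq\exp_{h+1}(|P|+n+1)$. Finally, $\exp_{h+1}(x)^2\leq\exp_{h+1}(2x)$ for $x\geq1$, and $2(|P|+n+1)\leq5|P|$ because $2\leq n\leq|P|$.
\end{proof}

\section{Only silent and orderable updates are action models}\label{sect.neg}

An action model splits each cell of an agent into at most $|\U|$ cells. We show that in all remaining cases a reading model creates too many essentially different cells for that.

Call two cells \emph{separated} if no world of one is individually bisimilar to a world of the other. Say that $\U$ \emph{covers} $(\E,e)$ on $M$ if, for every $w$, the world $(w,e)$ of $M\odot\E$ is individually bisimilar to some world of $M\otimes\U$. If $(\E,T)$ and $(\U,T')$ are update equivalent and $e\in T$, then $\U$ covers $(\E,e)$ on every model.

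\begin{lemma}\label{lem.count}
Let $\E$ be connected. Suppose that $M$ has at most $q$ different $b$-cells and that $M\odot\E$ has $m$ pairwise separated $b$-cells. If $\U$ covers $(\E,e)$ on $M$ for some event $e$, then $|\U|\geq m/q$.
\end{lemma}

\begin{proof}
Since $\E$ is connected, each $(w,f)$ is reached from $(w,e)$ by steps of individual agents. By forth, every world of $M\odot\E$ is therefore individually bisimilar to a world of $M\otimes\U$. Choose a world $z_i$ in each of the $m$ cells, and such a counterpart $(v_i,g_i)$ for it. If $m>q|\U|$, there are $i\neq j$ with $v_i\sim_bv_j$ and $g_i=g_j$, so that $(v_i,g_i)\sim_b(v_j,g_j)$. By back, some world in the $b$-cell of $z_i$ is individually bisimilar to $(v_j,g_j)$, and hence to $z_j$. This contradicts separation.
\end{proof}

Next, we find an agent who learns something at the foot of an arch.

\begin{lemma}\label{lem.foot}
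Let $\E$ be connected and neither silent nor orderable. There are an arch $x_0,\dots,x_k$, a view $y$ that shares an event with $x_0$ (possibly $y=x_0$), and an agent $c$ other than the owner of $y$, such that $c\in\lambda(x_0)\subseteq\lambda(y)$.
\end{lemma}

\begin{proof}
If some arch has an end that is not silent, we may call that end $x_0$ and take $y=x_0$. So assume that all arches have silent ends, and take one. If $k\geq2$, let $y=x_1$ and let $c$ be the owner of $x_0$. As $\lambda(x_1)\neq\lambda(x_0)$, these views are distinct and have distinct owners.

If $k=1$, the set $Y$ of silent views that share an event with another silent view is nonempty. As $\E$ is connected and not silent, some $x\in Y$ shares an event with some $y\notin Y$. This $y$ is not silent, or it would belong to $Y$. Let $\lambda(x)=\{c\}$. Then $c$ is not the owner of $y$. Also $c\in\lambda(y)$, since otherwise $y,x$ would be an arch with an end that is not silent. Finally, $x$ shares an event with another silent view $x'$, and $x,x'$ is the required arch.
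\end{proof}

The idea of the following proof is this. Going back and forth over an arch, one can follow a chain of worlds to its end and thus measure its length. We let $c$ know a set $J$ of such lengths. The owner of $y$ learns $J$ in the update, whereas before it this agent has only polynomially many cells. The difficulty is that the other views of $\E$ are arbitrary and may allow jumps along and between the chains. We exclude the harmful jumps by looking at which variables are constant on a cell.

\begin{proposition}\label{prop.arch}
Let $\E$ be connected and neither silent nor orderable. Let $N\geq1$ and $q=N(N+5)/2$. There is a model $M_N$ with $2^Nq$ worlds such that every $\U$ that covers $(\E,e)$ on $M_N$, for some event $e$, has at least $(2^N-1)/q$ actions.
\end{proposition}

\begin{proof}
Take $x_0,\dots,x_k$, $y$, and $c$ from Lemma~\ref{lem.foot}, and let $b\neq c$ be the owner of $y$. Choose $s\in\lambda(x_0)\setminus\lambda(x_k)$ and $t\in\lambda(x_k)\setminus\lambda(x_0)$. Then $t\neq s$ and $t\neq c$, but $c=s$ is possible. Fix a variable $p_a\in P_a$ for each agent $a$.

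\emph{The model.} The worlds of $M_N$ are the triples $(J,i,j)$ with $J\subseteq\{0,\dots,N\}$, $i\in J\setminus\{0\}$, and $0\leq j\leq i+1$. Think of $j$ as a position on chain $i$. We let $(J,i,j)\sim_a(J',i',j')$ iff all of the following hold:
\begin{itemize}
\item if $a=c$, then $J=J'$;
\item if $a=s$, then either $j=j'=0$, or $i=i'$ and $\lceil j/2\rceil=\lceil j'/2\rceil$;
\item if $a=t$, then $i=i'$ and $\lfloor j/2\rfloor=\lfloor j'/2\rfloor$.
\end{itemize}
Variable $p_s$ is true iff $\lceil j/2\rceil$ is odd, and $p_t$ is true iff $\lfloor j/2\rfloor$ is odd. If $c\neq s$, then $p_c$ is true iff $0\in J$. All other variables are false. This is a local model. There are $\sum_{i=1}^N(i+2)=q$ pairs $(i,j)$, and so $2^Nq$ worlds. Since $b\neq c$, the $b$-cell of a world depends only on $(i,j)$. So there are at most $q$ different $b$-cells.

\emph{An invariant.} The following notions make sense in any model. A world has \emph{colour} $0,1,2,3$ if the truth values of $(p_s,p_t)$ are $(0,0),(1,0),(1,1),(0,1)$, respectively. Thus $(J,i,j)$ has colour $j \bmod 4$. A cell is \emph{narrow} if $p_s$ or $p_t$ is constant on it. It is \emph{steady} if both $p_s$ and $p_c$ are constant on it. There is a \emph{move} from $z$ to $z'$ if they lie in a common narrow cell and the colour of $z'$ is that of $z$, or that of $z$ plus one modulo $4$. In the second case the move is an \emph{advance}. The \emph{rank} $\rk(z)$ is the supremum of the numbers of advances in finite sequences of moves from $z$. Write $z\equiv z'$ for the equivalence relation generated by lying in a common steady cell. The \emph{signature} of $z$ is
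\[ \sig(z)=\{\rk(z'')\mid \text{there is an advance from some }z'\equiv z\text{ to }z''\}. \]
The $a$-cells of individually bisimilar worlds realize the same valuations. So forth and back match moves with moves, advances with advances, and steps in steady cells with steps in steady cells. Hence individually bisimilar worlds have the same rank and the same signature.

\emph{The cells of $M_N\odot\E$.} These are the sets $\cell(w,x)=[w]_{\lambda(x)}\times K$, where $x=(a,K)$ is a view. We need two facts.
\begin{itemize}
\item[(a)] $\cell((J,i,j),x)$ is narrow iff $\lambda(x)$ contains $s$ or $t$.
\item[(b)] $\cell((J,i,0),x)$ is steady iff $\lambda(x)$ contains $s$ and $c$.
\end{itemize}
From right to left both follow from locality. If $s,t\notin\lambda(x)$, then $[(J,i,j)]_{\lambda(x)}$ contains $(J,i,0)$ and $(J,i,2)$, which differ on $p_s$ and on $p_t$. This gives (a). If $s\notin\lambda(x)$, then $[(J,i,0)]_{\lambda(x)}$ contains $(J,i,1)$, so that $p_s$ is not constant. If $s\in\lambda(x)$ and $c\notin\lambda(x)$, then $c\neq s$, and we can add $0$ to $J$ or remove it without leaving the class, so that $p_c$ is not constant. This gives (b).

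\emph{Ranks.} Let $E_0$ be the set of events of those views that can be reached from $x_0$ by a walk in which every label contains $s$ or $t$. It contains the events of all views of the arch. We claim that
\begin{equation}\label{eq.rank}
\rk((J,i,j),e)=i+1-j \qquad\text{for } j\geq1 \text{ and } e\in E_0.
\end{equation}
By (a), a move from a position $j\geq1$ preserves $i$ and changes $j$ by at most one. In view of the colours, it increases $j$ if it is an advance and preserves $j$ otherwise. So the rank is at most $i+1-j$. Conversely, by (a) we can move from $(w,e)$ to $(w,e')$, in several steps, for any $e,e'\in E_0$. Let $j\leq i$. If $j$ is odd, then $(J,i,j)\sim_{\lambda(x_0)}(J,i,j+1)$, because $t\notin\lambda(x_0)$. If $j$ is even, then $(J,i,j)\sim_{\lambda(x_k)}(J,i,j+1)$, because $s\notin\lambda(x_k)$. So we can move to an event of $x_0$ or $x_k$, as appropriate, and advance to position $j+1$ while keeping that event. Repeating this proves \eqref{eq.rank}.

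\emph{Signatures.} Let $f$ be an event shared by $x_0$ and $y$. For nonempty $J\subseteq\{1,\dots,N\}$, let $z_J=((J,\min J,0),f)$. We claim that $\sig(z_J)=J$.

By (b) and induction on the number of steps, every $z'\equiv z_J$ has the form $((J,i,0),e)$ with $i\in J$ and $e\in E_0$. An advance from $z'$ uses a view whose label does not contain $s$, since otherwise the position would remain $0$. By (a) the label contains $t$. So the advance ends in some $((J',i,1),e')$ with $e'\in E_0$, and this world has rank $i$ by \eqref{eq.rank}. Thus $\sig(z_J)\subseteq J$.

Conversely, let $i\in J$, and let $e_l$ be an event shared by $x_{l-1}$ and $x_l$. As $t\notin\lambda(x_0)$, the cell of $x_0$ at $z_J$ contains $((J,i,0),e_1)$. From there the cells of $x_1,\dots,x_{k-1}$ lead to $((J,i,0),e_k)$. All these cells are steady, since their labels include $\lambda(x_0)$. The cell of $x_k$ then gives an advance to $((J,i,1),e_k)$, which has rank $i$. This proves the claim.

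\emph{Conclusion.} The $b$-cell of $z_J$ is that of the view $y$. It is steady, since $s,c\in\lambda(x_0)\subseteq\lambda(y)$. So all its worlds have signature $J$. We have found $2^N-1$ pairwise separated $b$-cells, and Lemma~\ref{lem.count} gives the result.
\end{proof}

In terms of the number $m=2^Nq$ of worlds, the bound is $\Omega(m/\log^4m)$. For fixed $\E$ this is optimal up to the logarithmic factor. Namely, given a finite $M$, use $M\odot\E$ itself as an action model, where the precondition of $(w,e)$ is a formula true in $M$ exactly at the worlds bisimilar to $w$. This takes $m|E|$ actions, and $(u,(w,e))\mapsto(w,e)$ is a bisimulation.

It remains to consider orderable updates when there are infinitely many variables.

\begin{proposition}\label{prop.inf}
Let $P$ be infinite, let $\E$ be connected and orderable, and let $e\in E$. No action model covers $(\E,e)$ on all finite models.
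\end{proposition}

\begin{proof}
Some agent $d$ has infinitely many variables $p^1,p^2,\dots$ Let $N\geq1$. In the two models below, relations that are not mentioned are universal.

Suppose first that some view $y$, with owner $b\neq d$, has $d\in\lambda(y)$. Let $M$ have worlds $1,\dots,N$, with $L(i)=\{p^i\}$ and with the identity as $\sim_d$. It has one $b$-cell. In $M\odot\E$ the view $y$ gives $N$ different $b$-cells, each with its own constant valuation. By Lemma~\ref{lem.count}, a covering action model has at least $N$ actions.

Otherwise, $d$ occurs only in labels of views owned by $d$. By (F1) some view $y$ has label $A$, so its owner is $d$. Choose $a\neq d$. Let $M$ have the worlds $(J,i)$ with $i\in J\subseteq\{1,\dots,N\}$, and let $L(J,i)=\{p^i\}$. Let $\sim_a$ be equality of $J$ and $\sim_d$ equality of $i$. There are $N$ different $d$-cells. Every label of a view of $a$ contains $a$ and omits $d$. So the $a$-cell of any $((J,i),f)$ in $M\odot\E$ realizes exactly the valuations $\{p^{i'}\}$ with $i'\in J$, and worlds with different $J$ are not individually bisimilar. As $J$ is constant on each cell of $y$, there are $2^N-1$ pairwise separated $d$-cells. A covering action model has at least $(2^N-1)/N$ actions.

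Both bounds tend to infinity with $N$.
\end{proof}

\begin{theorem}\label{th.main}
Let there be at least two agents, each with at least one local variable. Let $\E$ be a reading model, for instance a communication pattern or a finite sequence of them, and let $T$ be a nonempty set of its events.
\begin{enumerate}
\item If $P$ is finite, then $(\E,T)$ is representable iff every component that meets $T$ is silent or orderable.
\item If $P$ is infinite, then $(\E,T)$ is representable iff every component that meets $T$ is silent.
\end{enumerate}
Moreover, let $e$ belong to a component that violates the condition. Then for every action model $\U$ there are a finite model $M$ and a world $w$ such that the world $(w,e)$ of $M\odot\E$ is not individually bisimilar to any world of $M\otimes\U$.
\end{theorem}

\begin{proof}
A silent component defines the same update as the action model with the same events and relations and with trivial preconditions. If $P$ is finite, an orderable component is handled by Prop.~\ref{prop.pos}. The disjoint union of these action models, over the components that meet $T$ and with the corresponding designated actions, is update equivalent to $(\E,T)$.

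The last statement follows by applying Prop.~\ref{prop.arch}, with $N$ large, or Prop.~\ref{prop.inf} to the component of $e$. It implies that the conditions are necessary.
\end{proof}

For a silent $\E$, the projection from $M\odot\E$ to $M$ is a bisimulation. So with infinitely many variables the only update common to communication patterns and action models is the one that changes nothing.

\paragraph*{On preconditions and locality}
Lemma~\ref{lem.count} uses nothing about $M\otimes\U$ except that its worlds are pairs $(w,g)$, related as in a product. The negative half of Th.~\ref{th.main} therefore remains true if preconditions may use common knowledge or fixed points, or are arbitrary sets of worlds chosen separately for each model, and if actions may change the values of variables.

Th.~\ref{th.main} also holds if epistemic models need not be local. The counterexamples remain available, and Sect.~\ref{sect.pos} needs two changes. For $\hat\alpha=A$, let $\tau_\alpha(w)=\{L(v)\mid v\sim_Aw\}$, which is expressible at modal depth one. And give profiles $L(w)$ as an extra entry, which is tested by the precondition but ignored in agreement up to $S$. Then \eqref{eq.inv} holds without locality. In the base case of Lemma~\ref{lem.lift} we now choose $u'\sim_Au$ with $L(u')=L(v)$. The equivalence in Prop.~\ref{prop.pos} follows as before, with the extra entry giving the atoms clause.

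\medskip

In the following examples $P$ is finite.

\begin{example}[Two agents]
The four graphs form a cycle $I\approx_aR^{ab}\approx_bU\approx_aR^{ba}\approx_bI$. A component containing $I$ has an arch, and it is silent only if it is $\{I\}$. A component without $I$ is either $\IS$, which has an arch, or has labels that form a single chain. So a pattern is not representable iff it includes $\byz$, its mirror image $\{I,R^{ba}\}$, or $\IS$. Up to symmetry, the two examples of \cite{source} are thus exactly the minimal ones. Eight of the fifteen patterns are representable.
\end{example}

\begin{example}[One graph]
A pattern $\{R\}$ is representable iff $R=I$ or the sets $Ra$ form a chain. Resolution by a group $B$ of at least two agents \cite{aw} is the graph $(B\times B)\cup I$. It is representable iff $B=A$. The event in which a nonempty group $B$ publicly shares all it knows \cite{bs} is the graph $(B\times A)\cup I$. It is representable iff at most one agent is outside $B$.
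\end{example}

\begin{example}[Iteration]
Let $k\geq1$. Let $A$ be the integers modulo $n$, and let $Ra=\{a-1,a\}$. The labels of $\{R\}^k$ are the cyclic intervals of length $\min\{k+1,n\}$. So $\{R\}^k$ is representable iff $k\geq n-1$, and iteration can make a pattern representable.

It need not do so. If $I\notin\cp$, then $\cp^k$ has no silent component. If it is representable, we thus have the orders $<_e$ of Lemma~\ref{lem.order}. In execution $e$, every agent hears from the first agent of $<_e$ and can tell from its own view who that is. Adopting that agent's input solves consensus in $k$ rounds. So if $I\notin\cp$ and consensus is unsolvable in the oblivious model given by $\cp$, then no $\cp^k$ is representable.
\end{example}

\section{Size and modal depth of equivalent action models}\label{sect.cost}

The action model $\U^*(\E)$ is very large. We now show that, given two variables per agent, neither its modal depth nor the number of exponentials in its size can be reduced. The extra variable serves as a marker that reveals who has heard from whom.

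\begin{theorem}\label{th.cost}
Let $P$ be finite and let each of the $n\geq2$ agents have at least $\ell\geq2$ variables. Let $\E$ be connected and orderable of height $h$, and let $\emptyset\neq T\subseteq E$. Among the multi-pointed action models that are update equivalent to $(\E,T)$, the least value of $md(\U)$ is $h$, and the least value of $|\U|$ lies between
\[ \exp_{h+1}(\ell-2) \qquad\text{and}\qquad |E|\cdot\exp_{h+1}(5|P|). \]
\end{theorem}

The proof needs three lemmas, for which we keep these assumptions. Fix an event $e^*$ with levels $S_0\subsetneq\dots\subsetneq S_h$. By (F1), (F2), and connectedness, all $F_e$ have the same least member. So every label includes $S_0$. Choose $d_0\in S_0$, and $d_i\in S_i\setminus S_{i-1}$ for $1\leq i\leq h$, and an agent $b\neq d_0$. Choose a \emph{marker} $m_a\in P_a$ for each agent, and a set $Q$ of $\ell-1$ other variables of $d_h$.

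Let $V_h=\power(Q)$, and for $i<h$ let $V_i$ be the set of nonempty subsets of $V_{i+1}$. A \emph{branch} of $t_i\in V_i$ is a sequence $t_i\ni t_{i+1}\ni\dots\ni t_h$. For $t_0\in V_0$ we define a model $H(t_0)$. A world is a branch $t_0,\dots,t_h$ together with a set $\mu$ of markers, and its valuation is $t_h\cup\mu$. Two worlds are indistinguishable for $a$ iff they agree on $m_a$ and, in case $a=d_i$, also on $t_0,\dots,t_i$. This model is local. Two worlds are related by $\sim_{S_i}$ iff they agree on $t_0,\dots,t_i$ and on the markers of the agents in $S_i$.

\begin{lemma}\label{lem.decode}
If a world of $H(t_0)\odot\E$ is bisimilar to a world of $H(t'_0)\odot\E$, then $t_0=t'_0$.
\end{lemma}

\begin{proof}
In any model, let the \emph{visible label} of a cell be the set of agents whose marker is constant on it. Let $\reach_i(z)$ be the set of worlds reached from $z$ by zero or more steps within cells whose visible label includes $S_i$. Call $z$ \emph{full} if for each $i\leq h$ some world in $\reach_i(z)$ lies in a cell with visible label $S_i$. Define
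\[ \dec_h(z)=L(z)\cap Q,\qquad \dec_i(z)=\{\dec_{i+1}(z')\mid z'\in\reach_i(z),\ z'\text{ full}\}\quad(i<h). \]
The $a$-cells of bisimilar worlds have the same visible label. By forth and back, fullness and all $\dec_i$ are therefore invariant under bisimulation.

In $H(t_0)\odot\E$ the visible label of $\cell(w,x)$ is $\lambda(x)$, since the marker of any agent outside $\lambda(x)$ can be changed within $[w]_{\lambda(x)}$. A sequence of overlapping cells gives a walk of views, and a walk can be followed while keeping $w$ fixed. So $(w,e)$ is full iff $S_0,\dots,S_h\in F_e$. In particular, every $(w,e^*)$ is full.

Let $(w,e)$ be full. Then $\reach_i(w,e)\subseteq[w]_{S_i}\times E$. Conversely, $\reach_i(w,e)$ contains the full world $(v,e)$ for every $v\sim_{S_i}w$: follow a walk witnessing $S_i\in F_e$, change $w$ to $v$ in its last cell, and follow the walk back. The $(i+1)$-entries of the worlds in $[w]_{S_i}$ are exactly the members of the entry $t_i$ of $w$. Downward induction on $i$ now shows that $\dec_i(w,e)$ is that entry $t_i$, for all full $(w,e)$. So $\dec_0$ has value $t_0$ on all full worlds.

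Finally, from any $(w,e)$ we can reach the full world $(w,e^*)$ by steps of individual agents. If $(w,e)$ is bisimilar to a world of $H(t'_0)\odot\E$, then by forth so is $(w,e^*)$. Its counterpart is full and has the same value of $\dec_0$. Hence $t_0=t'_0$.
\end{proof}

Let $t^1,\dots,t^k\in V_0$ be distinct, and let $w^j$ be a world of $H(t^j)$, such that all $w^j$ agree on $P_b$. Their \emph{gluing} is the disjoint union of the models $H(t^j)$, in which the $b$-cells of $w^1,\dots,w^k$ are merged into one. It is a local model.

\begin{lemma}\label{lem.glue}
Let $(\U,T')$ be update equivalent to $(\E,T)$, and let $M$ be such a gluing. For each $j$ there is an action whose precondition is true in $M$ at $w^j$ and false at all $w^{j'}$ with $j'\neq j$.
\end{lemma}

\begin{proof}
Every label contains $d_0$, whose relation does not connect different summands. Within each summand the relations are unchanged. So $M\odot\E$ is the disjoint union of the models $H(t^j)\odot\E$. Take $e\in T$, and $g\in T'$ such that $(w^j,g)$ is bisimilar to $(w^j,e)$. Suppose that $g$ is executable at $w^{j'}$. By update equivalence, $(w^{j'},g)$ is bisimilar to a world of $H(t^{j'})\odot\E$. As $(w^{j'},g)\sim_b(w^j,g)$, it is also bisimilar to a world in the $b$-cell of $(w^j,e)$, which lies in $H(t^j)\odot\E$. Lemma~\ref{lem.decode} gives $j'=j$.
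\end{proof}

\begin{lemma}\label{lem.depth}
Let $h\geq1$. There is a gluing with $k=2$ in which $w^1$ and $w^2$ satisfy the same formulas of modal depth at most $h-1$.
\end{lemma}

\begin{proof}
Take distinct $X_h,Y_h\in V_h$. For $i<h$, let $X_i=\{Y_{i+1}\}$ and $Y_i=\{X_{i+1},Y_{i+1}\}$. These are again distinct. For $t\in V_i$, let $G(t)$ be the Kripke model on the branches of $t$, with the last entry as valuation, and with modalities $\Box_i,\dots,\Box_h$. Here $\Box_j$ ranges over the branches that agree with the present one up to and including the entry in $V_j$.

We claim that for $i<h$, a branch of $X_i$ and the branch of $Y_i$ with the same later entries satisfy the same formulas of depth at most $h-1-i$. For $i=h-1$ this says that they have the same valuation. Let $i<h-1$. Then $G(X_i)$ is a copy of $G(Y_{i+1})$, and $G(Y_i)$ is a disjoint union of copies of $G(X_{i+1})$ and $G(Y_{i+1})$. In both, $\Box_i$ is added as the universal modality. In a formula of depth at most $h-1-i$, consider a subformula $\Box_i\psi$ where $\psi$ does not contain $\Box_i$. The depth of $\psi$ is at most $h-2-i$. By induction, if $\psi$ holds throughout $G(Y_{i+1})$, it holds throughout $G(X_{i+1})$. So $\Box_i\psi$ has the same constant truth value in $G(X_i)$ and in $G(Y_i)$, and we can replace it by that value. Repeating this removes $\Box_i$. What remains is evaluated in the common part $G(Y_{i+1})$. This proves the claim.

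Let $w^1$ in $H(X_0)$ and $w^2$ in $H(Y_0)$ have the same entries $t_1,\dots,t_h$ and the same markers. Truth of $\phi\in\lang^-$ at a world of $H(t_0)$ with markers $\mu$ is equivalent to truth at its branch in $G(t_0)$ of a formula $\phi^\mu$, which has no greater depth and does not depend on $t_0$. To obtain it, replace the variables outside $Q$ by their truth values, and let $(D_B\psi)^\mu=\bigwedge_{\mu'}\Box_j\psi^{\mu'}$. Here $\mu'$ ranges over the sets that agree with $\mu$ on the markers of $B$, and $j$ is the largest index with $d_j\in B$, or $0$ if there is none. By the claim, $w^1$ and $w^2$ agree on formulas of depth at most $h-1$ before gluing.

Gluing does not change the truth of such formulas at any world. This follows by induction on the formula. The relation $\sim_B$ is unchanged unless $B=\{b\}$, so the only case to check is $D_{\{b\}}\psi$ on the merged cell. By induction, it holds there iff before gluing it held at both $w^1$ and $w^2$, and these two truth values were equal.
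\end{proof}

\begin{proof}[Proof of Th.~\ref{th.cost}]
The upper bounds are in Prop.~\ref{prop.pos}. Let $(\U,T')$ be update equivalent to $(\E,T)$. If $h\geq1$, Lemmas~\ref{lem.glue} and~\ref{lem.depth} give $md(\U)\geq h$.

By Lemma~\ref{lem.glue}, $|\U|\geq k$ whenever there is a gluing of $k$ models. Suppose that $h=0$. Take all $2^{\ell-1}$ members of $V_0$, each with $\mu=\emptyset$. These worlds agree on $P_b$, because $b\neq d_0$. So $|\U|\geq2^{\ell-1}\geq\exp_1(\ell-2)$.

Suppose that $h\geq1$, and let $\kappa_i=|V_i|-1$. Fix $t_1\ni\dots\ni t_h$ and $\mu$, and let $t_0$ range over the $2^{\kappa_1}$ members of $V_0$ that contain $t_1$. The resulting worlds all have the same valuation, so $|\U|\geq2^{\kappa_1}$. Now $\kappa_h=2^{\ell-1}-1\geq2^{\ell-2}\geq1$, and $\kappa_i=2^{\kappa_{i+1}+1}-2\geq2^{\kappa_{i+1}}$ for $i<h$. Hence $\kappa_1\geq\exp_h(\ell-2)$, and $|\U|\geq\exp_{h+1}(\ell-2)$.
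\end{proof}

A graph whose in-neighbourhoods form a chain of $h+1$ distinct sets has height $h$. So all heights from $0$ to $n-1$ occur, and the largest gives the following.

\begin{corollary}
Let each of $n\geq2$ agents have two variables, and let $R$ be a reflexive linear order on the agents. The pattern $\{R\}$ is representable. Every action model that is update equivalent to it has a precondition of modal depth at least $n-1$, and has at least $\exp_n(0)$ actions, which is a tower of $n-1$ twos.
\end{corollary}

By contrast, on interpreted systems one round of any pattern $\cp$ is simulated by $|\cp|\cdot2^{|P|}$ actions with boolean preconditions \cite{source}.

\section{Conclusions and further research}

For agents that each have a local variable, we have determined which communication patterns, and which finite sequences of them, are update equivalent to finite action models. Apart from silent components, there must be finitely many variables and the agents must be able to agree on the order of those they hear from. With at least two variables per agent, the height of a component then fixes the modal depth of the preconditions and the number of exponentials in the size of the action model.

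We leave three questions open. First, Th.~\ref{th.main} decides whether $\cp^k$ is representable for a given $k$, but we do not know whether the existence of such a $k$ is decidable. Second, we have not classified the case where some agents have no variable, in which Prop.~\ref{prop.arch} does not apply. Third, we have not determined whether the modal depth in Th.~\ref{th.cost} is still optimal with one variable per agent.

\end{document}
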